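# An Uncertainty Principle for the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shuffled list can reveal two things about a user: the value $Y_1$ of her message and its position $K$. Su, Cheng and Wang computed the leakages $I(Y_1;\boldsymbol Z)$ and $I(K;\boldsymbol Z)$ when the other $n-1$ messages are i.i.d. We ask how small the two can be made *together* when the other messages, which we call the crowd, have an arbitrary law.

For the shuffle-only setting with a fixed message distribution on $m$ symbols, we prove that the attainable vanishing leakages are described, asymptotically exactly, by
$$\Big(\sqrt{I(Y_1;\boldsymbol Z)}+\sqrt{I(K;\boldsymbol Z)}\Big)\Big(\sqrt{I(Y_1;\boldsymbol Z)}+\sqrt{I(Y_1;\boldsymbol Y_{-1})}\Big)\ \ge\ \frac{m-1}{2n}.$$
For crowds independent of the target, we also determine the trade-off up to constant factors for every $n$ and every countable alphabet. For Zipf laws it is a power law with a phase transition at Zipf parameter $3$.

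For the shuffle-DP setting, we find the asymptotically exact trade-off between $I(X_1;\boldsymbol Z)$ and $I(K;\boldsymbol Z)$ for such crowds, in terms of the canonical correlations of the local randomizer.

## I. Introduction

In the single-message shuffle model, $n$ users hand messages $Y_1,\dots,Y_n$ to a shuffler, which publishes $\boldsymbol Z=(Y_{\sigma(i)})_i$ for a uniformly random permutation $\sigma$. The message of the target, user 1, lands at position $K=\sigma^{-1}(1)$. Su, Cheng and Wang [1] studied the *message leakage* and the *position leakage*,
$$I_Y=I(Y_1;\boldsymbol Z),\qquad I_K=I(K;\boldsymbol Z).$$
For $Y_1\sim P$ and $Y_2,\dots,Y_n$ i.i.d. from $Q$ with $P\ll Q$, they showed that
$$I_K\to D_{\mathrm{KL}}(P\Vert Q),\qquad 2nI_Y\to\sum_y\frac{p_y(1-p_y)}{q_y}.$$
The first limit is minimized by $Q=P$, and the second by $q_y\propto\sqrt{p_y(1-p_y)}$.

So the best crowd for hiding the position is not the best crowd for hiding the message. Is this an accident of i.i.d. crowds, or must one leakage be paid for with the other? To answer this, we allow every joint law of the messages and measure the crowd's dependence on the target by
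$$I_D=I(Y_1;\boldsymbol Y_{-1}),\qquad \boldsymbol Y_{-1}=(Y_2,\dots,Y_n).$$
A crowd with $I_D=0$ is called *oblivious*. Its members may still depend on one another.

The conflict turns out to be unavoidable, but i.i.d. crowds resolve it poorly. They improve on $Q=P$ by at most a constant factor in $I_Y$, and they pay a nonvanishing $I_K$ for it. An optimal oblivious crowd has $I_YI_K\sim (m-1)^2/(4n^2)$ whenever $1/n\ll I_K\ll1$. Table I lists our results.

**Table I. Summary of main results.**

| Setting | Crowd | Trade-off |
|---|---|---|
| Shuffle-only, fixed $P$ | arbitrary | $(\sqrt{I_Y}+\sqrt{I_K})(\sqrt{I_Y}+\sqrt{I_D})\sim\frac{m-1}{2n}$ (Theorem 1) |
| Shuffle-only, any alphabet and $n$ | oblivious | determined up to constants (Theorem 2) |
| Shuffle-only, any alphabet and $n$ | oblivious | $I_Y(I_Y+I_K)^2\ge cI_0^3$ (Corollary 3) |
| Shuffle-DP, fixed $P$ and $\mathcal R$ | oblivious | $I(X_1;\boldsymbol Z)\,I_K\sim\frac{(\sum_j\rho_j)^2}{4n^2}$ for $\frac1n\ll I_K\ll 1$ (Theorem 3) |

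*Note:* $m$ is the support size of $P$, $I_0$ is the value of $I_Y$ for i.i.d. messages from $P$, and the $\rho_j$ are the canonical correlations of $X_1$ and $\mathcal R(X_1)$. The middle rows assume that $\max_y p_y$ is bounded away from $1$.

Our contributions are the following.

1. We find the sharp threshold for the triple $(I_Y,I_K,I_D)$, with no assumption on the joint law. It depends on $P$ only through $m$.
2. We give a non-asymptotic formula, up to constants, for the least message leakage under a position budget. It covers alphabets much larger than the population, where the trade-off has a different shape.
3. We solve the corresponding problem under local randomization. As the position budget grows, the governing constant changes from $\sum_j\rho_j^2$ to $(\sum_j\rho_j)^2$.

Section II gives background. Sections III and IV treat the shuffle-only and shuffle-DP settings, Section V discusses the hypotheses, and Section VI concludes. Longer calculations are in the appendices.

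## II. Background

### A. The Model

In the *shuffle-only* setting, users submit their data directly and $Y_1\sim P=(p_y)$. In the *shuffle-DP* setting, $X_1\sim P$ and $Y_i=\mathcal R(X_i)$, where the local randomizer $\mathcal R$ uses fresh randomness for each user. The adversary knows the joint law and sees only $\boldsymbol Z$.

Let $C$ be the histogram of $\boldsymbol Z$, and let $N=C-e_{Y_1}$ be the histogram of the crowd. We may assume that all messages lie in the support of $Y_1$. Indeed, replacing all other symbols by a fixed symbol of the support is a post-processing of both $\boldsymbol Z$ and $\boldsymbol Y_{-1}$.

Logarithms are natural. For sequences, $a\ll b$ means $a=o(b)$, and $\lesssim$ and $\asymp$ hide constant factors.

### B. Earlier Work

Most analyses of shuffling concern differential privacy amplification [2], [3], for which fine asymptotics are now available [4], [5]. The probability of guessing $K$ is studied in [6]. Dummy messages are a standard way of masking counts [7], [8], and Li, Khisti and Mahajan [9] minimize mutual information over bounded additive noise. These masking problems place no constraint on position leakage. Jakobsen [10] relates information to suspicion for senders who want to *reveal* a secret anonymously. The closest work is [1], and we know of no earlier determination of the trade-off between its two leakages.

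Several of our tools are borrowed. The sharp converses follow the pattern of the Cramér–Rao inequality, and Appendix D uses Stam's argument for the Fisher information of a sum [11]. Negative binomial dummy counts appear in [7]. The proof of Theorem 2 relaxes a fixed total to one constraint per coordinate, as in [12].

### C. An Example: Honeywords

A honeyword server stores each password among $n-1$ decoys [13]. An intruder who steals the list gains $I_K$ nats about which entry is real and $I_Y$ nats about the password. Here $I_D$ is what the decoys alone reveal. Since one server generates all the decoys, it is free to correlate them.

For the Zipf law on four symbols with parameter $0.7$, the best i.i.d. decoys lower $I_Y$ from $1.5/n$ to about $1.41/n$, while $I_K$ tends to a positive constant [1]. By Corollary 1 below, oblivious correlated decoys attain $I_Y\sim I_K\sim0.75/n$.

## III. Analysis of the Shuffle-Only Setting

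We first express both leakages through one posterior distribution. We then treat arbitrary crowds on a fixed alphabet, and finally oblivious crowds on arbitrary alphabets.

### A. Posterior Distributions for an Arbitrary Crowd

**Lemma 1.** *Let $\pi_y=\Pr[Y_1=y\mid C]$. For every joint law of the messages,*
$$I_Y=\mathbb E\,D_{\mathrm{KL}}(\pi\Vert P),\qquad I_K=\mathbb E\,D_{\mathrm{KL}}(\pi\Vert C/n).\tag{1}$$
*Consequently, if $I_Y<\infty$,*
$$I_K=I_Y+\mathbb E\log\frac{np_{Y_1}}{N_{Y_1}+1},\tag{2}$$
$$\mathbb E\sum_y\big(\sqrt{C_y/n}-\sqrt{p_y}\big)^2\le\big(\sqrt{I_Y}+\sqrt{I_K}\big)^2.\tag{3}$$

*Proof.* Given the messages, $\boldsymbol Z$ is uniform over the sequences with histogram $C$. Given also $\boldsymbol Z$, the index $K$ is uniform over the positions holding $Y_1$. Hence $\Pr[Y_1=y\mid\boldsymbol Z]=\pi_y$ and $\Pr[K=k\mid\boldsymbol Z]=\pi_{Z_k}/C_{Z_k}$, which gives (1). Subtracting gives (2). Inequality (3) follows from $\sum_y(\sqrt{a_y}-\sqrt{b_y})^2\le D_{\mathrm{KL}}(a\Vert b)$ and the triangle inequality. ∎

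*Interpretation.* Hiding the message requires a posterior close to the prior. Hiding the position requires a posterior close to the empirical distribution. To do both, the histogram must stay near $nP$. But a histogram that fluctuates little cannot mask one added message, unless the crowd compensates for that message.

### B. Arbitrary Crowds on a Fixed Alphabet

**Theorem 1.** *Fix $P$ with finite support of size $m\ge2$. Let $\delta_Y,\delta_K,\delta_D\ge0$ be budgets that tend to $0$ as $n\to\infty$, and set*
$$\Gamma_n=\frac{2n}{m-1}\big(\sqrt{\delta_Y}+\sqrt{\delta_K}\big)\big(\sqrt{\delta_Y}+\sqrt{\delta_D}\big).$$
*Call the budgets feasible if some joint law with $Y_1\sim P$ has $I_Y\le\delta_Y$, $I_K\le\delta_K$ and $I_D\le\delta_D$.*

1. *If $\limsup\Gamma_n<1$, the budgets are infeasible for all large $n$.*
2. *If $\liminf\Gamma_n>1$, they are feasible for all large $n$.*

The budgets may vanish at unrelated rates, and any of them may be exactly zero.

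Put $d=m-1$. Let $1,\phi_1,\dots,\phi_d$ be an orthonormal basis of $L^2(P)$, write $\phi=(\phi_j)_{j\le d}$, and define
$$T=\sum_{i=1}^n\phi(Y_i),\qquad S=T-\phi(Y_1).$$
Expanding in this basis gives
$$C_y/n=p_y\big(1+\langle\phi(y),T\rangle/n\big).\tag{4}$$

The converse rests on the following lemma, proved in Appendix A.

**Lemma 2.** *Suppose that $1\ll\ell\ll n$, $\sqrt{I_Y}+\sqrt{I_K}=O(\ell/n)$ and $I_D\to0$. Let $G_j$ and $G'_j$ be $T_j$ and $S_j$ clipped to $[-M\ell,M\ell]$, where $M\to\infty$ sufficiently slowly. Put $\tau_j^2=\mathbb EG_j^2$ and*
$$a^Y_j=\mathbb E[\phi_j(Y_1)G_j],\quad a^D_j=-\mathbb E[\phi_j(Y_1)G'_j],\quad a^K_j=\mathbb E[(T_j/n-\phi_j(Y_1))G_j].$$
*Then $\mathbb E|G_j-G_j'-\phi_j(Y_1)|\to0$, and*
$$1-o(1)\le a^Y_j+a^D_j\le1,\qquad a^Y_j+a^K_j\ge\tau_j^2/n.\tag{5}$$
*Moreover, for $\bullet\in\{Y,K,D\}$ and uniformly in $\lambda\in\mathbb R^d$,*
$$\langle\lambda,a^\bullet\rangle\le\nu(\lambda)\sqrt{2I_\bullet},\qquad \nu(\lambda)=\Big(\sum_j\lambda_j^2\tau_j^2\Big)^{1/2}+o(\ell)|\lambda|.\tag{6}$$

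For achievability, we draw a histogram with $v$ times the multinomial covariance, and then draw $Y_1$ from $(1-\theta)P+\theta C/n$. Appendix B proves the following.

**Lemma 3.** *Fix $\eta>0$. Let $1/n\ll v\ll n$, $0\le\theta\le1$ and $\theta v\le1$. For large $n$ there is a joint law with $Y_1\sim P$ and*
$$\frac{2nI_Y}{d}=(1+o(1))\,\theta^2v,\qquad \frac{2nI_K}d=(1+o(1))(1-\theta)^2v,\qquad \frac{2nI_D}d\le\frac{(1-\theta v+\eta)^2}{v}.$$

*Proof of Theorem 1.*

*Converse.* Suppose that the budgets are feasible along a subsequence on which $\Gamma_n\le1$. Write $u=\sqrt{I_Y}+\sqrt{I_K}$ and $w=\sqrt{I_Y}+\sqrt{I_D}$, and take
$$\ell=\max\{nu,\ \min(\sqrt n,1/w)\}.$$
Lemma 2 applies, and $\ell w=O(1)$ because $2nuw\le d$. Let $\tau^2=\sum_j\tau_j^2$. Summing (5) over $j$ and using (6) with $\lambda=(1,\dots,1)$ gives
$$d-o(1)\le\sqrt2\,w\,(\tau+o(\ell)),\qquad \tau^2\le\sqrt2\,nu\,(\tau+o(\ell)).$$
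The second inequality implies $\tau\le\sqrt2\,nu+o(\ell)$. The first then gives $2nuw\ge d-o(1)$. Hence $\Gamma_n\to1$ along the subsequence, which proves part 1.

*Achievability.* Choose $\epsilon\in(0,1)$ with $\Gamma_n\ge(1+\epsilon)^4$ for large $n$, and put $x_\bullet=\sqrt{2n\delta_\bullet/(d\,\Gamma_n)}$. Then $x_\bullet=o(\sqrt n)$ and
$$(x_Y+x_K)(x_Y+x_D)=1.$$
It suffices to attain $\sqrt{2nI_\bullet/d}\le(1+\epsilon)^2x_\bullet$ for each of the three leakages.

If $x_D\ge\epsilon x_Y$, apply Lemma 3 with $v=(x_Y+x_K)^2$, $\theta=x_Y/\sqrt v$ and $\eta=\epsilon^2/2$. Its hypotheses hold because $1/\sqrt v=x_Y+x_D$ and $\theta v=x_Y/(x_Y+x_D)$. The three quantities $\sqrt{2nI_\bullet/d}$ are $(1+o(1))x_Y$, $(1+o(1))x_K$, and at most $x_D+\eta(x_Y+x_D)\le(1+\epsilon)x_D$.

If $x_D<\epsilon x_Y$, apply Theorem 3 to the identity randomizer. (Its proof does not use Theorem 1.) This gives an oblivious crowd with $\sqrt{2nI_K/d}\le x_K$ and $\sqrt{2nI_Y/d}=(1+o(1))x'$, where $x'>0$ solves $x'(x'+x_K)=1$. Since $(1+\epsilon)x_Y(x_Y+x_K)\ge1$, we have $x'\le(1+\epsilon)x_Y$. ∎

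Let $L_n(\delta)$ be the infimum of $I_Y$ over oblivious crowds with $I_K\le\delta$.

**Corollary 1.** *For fixed $P$ and any $\delta=\delta_n\to0$,*
$$L_n(\delta)\sim\frac14\Big(\sqrt{\delta+2(m-1)/n}-\sqrt\delta\Big)^2.$$
*Over all joint laws, $\min(I_Y+I_K+I_D)\sim\frac{m-1}{3n}$.*

*Proof.* For the first claim, solve $\Gamma_n=1$ with $\delta_D=0$. For the second, use $(x+y)(x+z)\le\frac32(x^2+y^2+z^2)$, which is an equality when $x=2y=2z$. ∎

### C. Oblivious Crowds on an Arbitrary Alphabet

Now let $P$ have finite or countable support, and let $n$ be arbitrary. Assign to each symbol a *spread* $s_y>0$, meant as the typical deviation of $C_y$ from $np_y$. Define
$$A(s)=\sum_yp_y\log\big(1+s_y^{-2}\big),\qquad B(s)=\frac1n\sum_y\frac{s_y^2}{np_y+s_y},$$
$$\Psi_n(\delta)=\inf\Big\{A(s)+(B(s)-\delta)_+\ :\ \sum_ys_y\le n\Big\}.$$

**Theorem 2.** *Suppose that $\max_yp_y\le1-\eta$ for some $\eta>0$. For all $n\ge1$ and $\delta\ge0$,*
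$$c_\eta\Psi_n(\delta)\le L_n(\delta)\le c\,\Psi_n(\delta),$$
*where $c$ is an absolute constant and $c_\eta>0$ depends only on $\eta$.*

*Proof.* We repeatedly use the bounds
$$A(s/t)\le t^2A(s),\qquad B(s/t)\le B(s)/t\qquad(t\ge1).\tag{7}$$

*Lower bound.* Given an oblivious crowd, put $s_y=\mathbb E|C_y-np_y|$. Then $s_y>0$ and $\sum_ys_y\le2n$. We claim that
$$B(s)\le8(I_Y+I_K),\qquad A(s)=O_\eta(I_Y).\tag{8}$$
Testing $\Psi_n(\delta)$ with $s/8$ then proves the lower bound.

The first inequality follows from (3), the convexity of $x\mapsto x^2/(np_y+x)$, and
$$\frac{(a-p)^2}{p+|a-p|}\le\frac{(a-p)^2}{\max(a,p)}\le4(\sqrt a-\sqrt p)^2.$$

For the second, obliviousness and data processing give $I_Y\ge\sum_yp_yD_y$, where $D_y=D_{\mathrm{KL}}(\mathsf{Law}(N_y+1)\Vert\mathsf{Law}(C_y))$. It remains to show that $D_y=\Omega_\eta(\log(1+s_y^{-2}))$.

By Markov's inequality, $C_y$ has an atom of mass at least $1/(8s_y+2)$. Since $C_y$ is $N_y$ plus an independent Bernoulli variable, $N_y$ also has such an atom, say at $k$. Now
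$$\Pr[N_y+1>k]-\Pr[C_y>k]=(1-p_y)\Pr[N_y=k],$$
so Pinsker's inequality gives $D_y\ge2\eta^2/(8s_y+2)^2$. This suffices when $s_y\ge\eta/64$.

If $s_y<\eta/64$, let $k$ instead be an integer nearest to $np_y$. Then $\Pr[C_y\ne k]\le2s_y$, so $\Pr[N_y\ne k]\le2s_y/\eta\le\frac12$. Therefore $\Pr[N_y+1\ne k]\ge\frac12$, and
$$D_y\ge\tfrac12\log\tfrac1{2s_y}-\log2\ge\tfrac1{12}\log(1+s_y^{-2}).$$

*A crowd with given spreads.* Suppose that $\sum_ys_y\le n/4$ and $A(s)<\infty$. Take independent negative binomial variables
$$\Pr[U^0_y=k]=\tbinom{k+2}2q_y^k(1-q_y)^3,\qquad q_y=\frac{s_y}{s_y+3},$$
which have mean $s_y$ and second moment $s_y+\frac43s_y^2$. Let $\mu$ be the law of $U^0$, and write $|U^0|=\sum_yU^0_y$. Let $U$ be $U^0$ conditioned on $|U^0|\le n/2$, an event of probability $\kappa\ge\frac12$. The crowd consists of $U_y$ copies of each symbol $y$, together with $n-1-|U|$ independent samples from $P$. We claim that
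$$I_Y\le36A(s),\qquad I_K\le51A(s)+50B(s).\tag{9}$$

*Its message leakage.* The output is a post-processing of $U+e_{Y_1}$. For finite measures, let $\tilde D(f\Vert g)=\sum(f\log(f/g)-f+g)$, a sum of nonnegative terms. For every finite measure $g$,
$$I(Y_1;U+e_{Y_1})\le\sum_yp_y\tilde D(\mathsf{Law}(U+e_y)\Vert g).$$
The law of $U+e_y$ is $\mu(\cdot-e_y)/\kappa$ restricted to vectors of total at most $n/2+1$. Take $g$ to be $\mu/\kappa$ restricted to the same set. Dropping the restriction gives
$$I_Y\le2\sum_yp_y\,D_{\mathrm{KL}}\big(\mathsf{Law}(U_y^0+1)\Vert\mathsf{Law}(U_y^0)\big).$$
The likelihood ratio of the last pair at $k$ is $q_y^{-1}(1-\frac2{k+2})$. Its variance is at most
$$\frac4{q_y^2}\,\mathbb E\frac1{(U^0_y+1)(U^0_y+2)}=\frac{2(1-q_y)^2}{q_y^2}=\frac{18}{s_y^2}.$$
Since $D_{\mathrm{KL}}\le\log(1+\chi^2)$, the first part of (9) follows.

*Its position leakage.* Condition on $U$ and put $n'=n-|U|\ge n/2$. Then $N_y=U_y+V$ with $V\sim\mathrm{Bin}(n'-1,p_y)$, and
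$$\mathbb E\log(1+V)\ge-\log\mathbb E\tfrac1{1+V}\ge\log(n'p_y).$$
The map $x\mapsto\log(U_y+e^x)$ is convex and increasing, so $\mathbb E[\log(N_y+1)\mid U]\ge\log(U_y+n'p_y)$. By (2),
$$I_K\le I_Y+\mathbb E\,D_{\mathrm{KL}}(P\Vert\Theta),\qquad\Theta=(U+n'P)/n.$$
We have $\Theta_y\ge(np_y+U_y)/(2n)$, and Cauchy–Schwarz gives $|U|^2\le\frac32n^2B(U)$. Hence
$$D_{\mathrm{KL}}(P\Vert\Theta)\le\sum_y\frac{(\Theta_y-p_y)^2}{\Theta_y}\le2B(U)+\frac{2|U|^2}{n^2}\le5B(U).$$
Next, $\mathbb EB(U)\le2\,\mathbb EB(U^0)$. With $x=np_y$,
$$\mathbb E\frac{(U^0_y)^2}{x+U^0_y}\le\min\Big\{s_y,\frac{s_y+\frac43s_y^2}x\Big\}\le\frac{5s_y^2}{x+s_y}+\frac32x\log(1+s_y^{-2}),$$
as one checks in the three cases $s_y\ge x$, $1\le s_y<x$ and $s_y<\min(1,x)$. This proves (9).

*The i.i.d. crowd.* Independent samples from $P$ give $\pi=C/n$ and $I_K=0$. For every positive $s$, their message leakage satisfies
$$I_0\le\sum_yp_y\log\Big(1+\frac1{np_y}\Big)\le A(s)+\sqrt2\,B(s).\tag{10}$$
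The first step is (1) and Jensen's inequality. The second holds term by term. With $x=np_y$, it is immediate if $s_y^2\le x$, and otherwise
$$x\log(1+1/x)\le\sqrt{\frac x{1+x}}\le\frac{\sqrt2\,x}{x+\sqrt x}\le\frac{\sqrt2\,s_y^2}{x+s_y}.$$

*Upper bound.* Let $\sum_ys_y\le n$ and $E=A(s)+(B(s)-\delta)_+<\infty$, so that $B(s)\le\delta+E$. By (7) and (9), the crowd built from $s/200$ has $I_Y\le c_1E$ and $I_K\le c_1E+\delta/4$ for an absolute constant $c_1$. If $\delta\ge2c_1E$, this crowd meets the budget. Otherwise we use the i.i.d. crowd, for which (10) gives $I_0=O(E)$. ∎

On heavy-tailed alphabets, the trade-off need not be the hyperbola of Corollary 1. Appendix C evaluates $\Psi_n$ for Zipf laws, with the following result.

**Corollary 2.** *Let $p_y\propto y^{-\alpha}$ for $y=1,2,\dots$, where $\alpha>1$ and $\alpha\ne3$. Put $\Lambda=n^{1/\alpha-1}$. Uniformly in $n\ge1$ and $0\le\delta\le1$,*
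$$L_n(\delta)\asymp\Lambda\Big(1+\frac\delta\Lambda\Big)^{-\gamma},\qquad\gamma=\begin{cases}\alpha-1,&\alpha<3,\\[2pt] \dfrac{\alpha+1}{\alpha-1},&\alpha>3.\end{cases}$$

The exponent $\gamma$ approaches $2$ as $\alpha\to3$. No distribution allows a better exchange rate.

**Corollary 3.** *If $\max_yp_y\le1-\eta$, then for every $n$ and every oblivious crowd,*
$$I_Y(I_Y+I_K)^2\ge c'_\eta\,I_0^3,$$
*where $c'_\eta>0$. For each $\gamma'<2$ there is a distribution for which no bound $I_Y(I_Y+I_K)^{\gamma'}\gtrsim I_0^{1+\gamma'}$ holds.*

*Proof.* By (7), (8) and (10), we have $I_0=O_\eta\big(t^2I_Y+(I_Y+I_K)/t\big)$ for all $t\ge1$. Take $t^3=(I_Y+I_K)/I_Y$. For the second claim, use Corollary 2 with $\gamma>\gamma'$ and $\delta=1$, noting that $I_0\ge L_n(0)\asymp\Lambda$. ∎

## IV. Analysis of the Shuffle-DP Setting

Let $\mathcal R$ be any channel between finite alphabets, such as an $\varepsilon_0$-LDP mechanism or the identity. Let $X_1\sim P$ and $Y_1\sim\bar P$, both of full support. The inputs $X_2,\dots,X_n$ are independent of $X_1$ and otherwise arbitrary. Write $I_X=I(X_1;\boldsymbol Z)$, and let $L^{\mathcal R}_n(\delta)$ be the infimum of $I_X$ subject to $I_K\le\delta$.

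The singular value decomposition of the channel (see [14]) reads
$$\Pr[\mathcal R(x)=y]=\bar P(y)\Big(1+\sum_{j=1}^r\rho_jf_j(x)\phi_j(y)\Big).\tag{11}$$
Here $1,\phi_1,\dots,\phi_d$ is an orthonormal basis of $L^2(\bar P)$, the functions $1,f_1,\dots,f_r$ are orthonormal in $L^2(P)$, and the $\rho_j>0$ are the *canonical correlations*. We assume $r\ge1$, since otherwise $I_X=0$. For $z\ge0$, define
$$W(z)=\min\Big\{\sum_{j\le r}\frac{\rho_j^2}{v_j}\ :\ v_j\ge1,\ \ \sum_{j\le r}\frac{(v_j-1)^2}{v_j}\le z\Big\}.$$
This convex program is solved by $v_j=(1+t\rho_j^2)^{1/2}$, where $t\ge0$ makes the constraint tight. Thus $W$ is continuous, $W(0)=\sum_j\rho_j^2$, and $zW(z)\to(\sum_j\rho_j)^2$ as $z\to\infty$. Replacing $v_j$ by $1+(v_j-1)/c$ shows that
$$W(z)/c\le W(cz)\le W(z)\qquad(c\ge1).\tag{12}$$

**Theorem 3.** *For fixed $P$ and $\mathcal R$, and any $\delta=\delta_n\to0$,*
$$L_n^{\mathcal R}(\delta)\sim\frac{W(2n\delta)}{2n}.$$
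*The lower bound remains valid if the crowd may bypass $\mathcal R$ and send arbitrary messages independent of $(X_1,Y_1)$.*

The bound is attained by users who draw their inputs i.i.d. from a secret random perturbation of $P$. Appendix D analyzes this crowd and proves the following.

**Lemma 4.** *Fix $\eta>0$, and let $1\le v_j\ll n$ for $j\le r$. For large $n$ there is a law of $(X_2,\dots,X_n)$, independent of $X_1$, with*
$$2nI_X\le(1+\eta)\sum_{j\le r}\frac{\rho_j^2}{v_j},\qquad 2nI_K\le(1+o(1))\sum_{j\le r}\frac{(v_j-1)^2}{v_j}+\eta.$$

*Proof of Theorem 3.* Put $z=2n\delta$.

*Converse.* By (2), independence and Jensen's inequality, $I_Y\le I_K+\log(1+d/n)$. So Lemma 2 applies to $\bar P$ with $\ell=\sqrt{n(1+z)}$, and $a^D=0$. We may assume that $I_X\le W(z)/(2n)=O(\ell^{-2})$.

Since $G'_j$ is independent of $X_1$,
$$\mathbb E[f_j(X_1)G_j]=\mathbb E[f_j(X_1)(G_j-G'_j)]=\rho_j+o(1).$$
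Apply Fact 1 of Appendix A to the pair $(X_1,\boldsymbol Z)$ and the function $\sum_{j\le r}\lambda_jf_j(X_1)G_j$. Because $I_X\le I_Y$, its error term is bounded as in (6). We obtain
$$\sum_{j\le r}\lambda_j(\rho_j+o(1))\le\nu(\lambda)\sqrt{2I_X}\tag{13}$$
for $\lambda$ supported on the first $r$ coordinates.

Taking $\lambda=e_j$ shows that $\tau_j=\Omega(\ell)$ for $j\le r$. Put $v_j=\max(1,\tau_j^2/n)$. Then $\nu(\lambda)^2\le(1+o(1))\,n\sum_j\lambda_j^2v_j$ for such $\lambda$. By (5), we have $a_j^K\ge v_j-1$ whenever $v_j>1$. Using $\lambda_j=\rho_j/v_j$ in (13) and $\lambda_j=(v_j-1)/v_j$ in (6) gives
$$\sum_{j\le r}\frac{\rho_j^2}{v_j}\le(1+o(1))\,2nI_X,\qquad\sum_{j\le r}\frac{(v_j-1)^2}{v_j}\le(1+o(1))\,z.$$
By (12), $2nI_X\ge(1-o(1))W(z)$. This argument did not use how the crowd's messages were produced.

*Achievability.* Fix $\epsilon\in(0,1)$, and choose $z_0\in(0,1)$ with $W(0)\le(1+\epsilon)W(z_0)$. If $z\le z_0$, use i.i.d. inputs from $P$. They have $I_K=0$, and they are the case $v_j=1$ of Appendix D, so $2nI_X\le(1+\epsilon)W(0)$.

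If $z>z_0$, use Lemma 4 with $\eta=\epsilon z_0/3$ and the minimizer for $W(z/(1+\epsilon))$. It satisfies $v_j\le z+2\ll n$, and $2nI_K\le z$ for large $n$.

In both cases $2nI_X\le(1+\epsilon)^2W(z)$. ∎

**Example.** For $k$-ary randomized response with a uniform input, all $k-1$ canonical correlations equal $\rho=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+k-1}$. Hence
$$L_n^{\mathcal R}(\delta)\sim\frac{\rho^2}4\Big(\sqrt{\delta+2(k-1)/n}-\sqrt\delta\Big)^2.$$
At $\delta=0$ this is the value $(k-1)\rho^2/(2n)$ found in [1] for i.i.d. inputs. A position budget of $n^{-1/2}$ lowers it to order $n^{-3/2}$.

## V. Discussion

Some restriction on the budgets in Theorem 1 is necessary. If $nP$ is an integer vector and the messages are a uniformly random arrangement of that histogram, then $I_Y=I_K=0$ while $I_D=H(P)$. Theorem 1 shows that no crowd with $I_D\to0$ can imitate this example.

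Theorem 3 concerns an adversary who knows the law of the other inputs but not their values. An adversary who is given those values can estimate the secret perturbation. Our construction therefore makes no claim about $I(X_1;\boldsymbol Z\mid X_2,\dots,X_n)$, for which the bound of [1] applies.

## VI. Conclusion

Message leakage, position leakage and the crowd's dependence on the target obey a single inequality, which is asymptotically attained along its whole boundary. For oblivious crowds, we also obtained the trade-off on arbitrary alphabets and under local randomization. Two questions remain open.

- **Dependent crowds on large alphabets.** Is there a version of Theorem 2 with a positive budget for $I_D$?
- **Other measures of leakage.** What replaces Theorem 1 when leakage is measured by guessing probabilities, as in [6]?

## References

[1] P. Su, H. Cheng and P. Wang, "Mutual information bounds in the shuffle model," arXiv:2511.15051.

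[2] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev, "Distributed differential privacy via shuffling," EUROCRYPT, 2019.

[3] B. Balle, J. Bell, A. Gascón and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[4] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029.

[5] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154.

[6] P. Su, H. Cheng and P. Wang, "Bayesian advantage of re-identification attack in the shuffle model," arXiv:2511.03213.

[7] B. Ghazi, R. Kumar, P. Manurangsi and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," ICML, 2020.

[8] V. Feldman, A. McMillan and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," arXiv:2610.42139.

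[9] S. Li, A. Khisti and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," arXiv:1510.07170.

[10] S. K. Jakobsen, "Information theoretical cryptogenography," arXiv:1402.3125.

[11] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[12] W. Górecki and R. Demkowicz-Dobrzański, "Multiple-phase quantum interferometry: Real and apparent gains of measuring all the phases simultaneously," arXiv:2107.10863.

[13] A. Juels and R. L. Rivest, "Honeywords: Making password-cracking detectable," ACM CCS, 2013.

[14] F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen and K. R. Duffy, "Principal inertia components and applications," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

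## Appendix A. Proof of Lemma 2

We use a standard consequence of Bernstein's inequality [15].

**Fact 1.** *Let $|F|\le b$. Suppose that, under the product of the marginals of $(U,V)$, the function $F$ has mean zero and second moment at most $s^2$. Then, with $I=I(U;V)$,*
$$\mathbb EF(U,V)\le s\sqrt{2I}+bI/3.$$

*Proof.* The Donsker–Varadhan formula and Bernstein's bound on the moment generating function give
$$t\,\mathbb EF(U,V)\le I+\frac{t^2s^2}{2(1-bt/3)}\qquad(0<t<3/b).$$
Divide by $t$ and optimize over $1/t-b/3>0$. ∎

*Proof of Lemma 2.* Since $T=\sum_y(C_y-np_y)\phi(y)$, inequality (3) gives $\mathbb E|T|^2=O(\ell^2)$. Choose $M\to\infty$ with
$$M\big(\sqrt{\ell/n}+\sqrt{I_D}\big)\to0.$$
By Chebyshev's inequality, with probability $1-o(1)$ neither $T_j$ nor $S_j$ is clipped, and then $G_j-G'_j=\phi_j(Y_1)$. In all cases, $G_j-G'_j$ lies between $0$ and $\phi_j(Y_1)$. This proves the first assertion and the first part of (5). The second part follows from $T_jG_j\ge G_j^2$.

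For (6), apply Fact 1 to the three functions below. Each is bounded by $b=O(M\ell|\lambda|)$, and $b\sqrt{I_\bullet}=o(\ell)|\lambda|$. It remains to bound their second moments under the product laws.

- For $(Y_1,\boldsymbol Z)$, take $F=\sum_j\lambda_j\phi_j(Y_1)G_j$. By orthonormality, its second moment is $\sum_j\lambda_j^2\tau_j^2$.
- For $(Y_1,\boldsymbol Y_{-1})$, take $F=-\sum_j\lambda_j\phi_j(Y_1)G'_j$. Its second moment is at most $\sum_j\lambda_j^2(\tau_j+1)^2$.
- For $(K,\boldsymbol Z)$, take $F=\sum_j\lambda_j(T_j/n-\phi_j(Z_K))G_j$. By (4), $\frac1n\sum_k\phi(Z_k)\phi(Z_k)^\top\preceq(1+O(|T|/n))\,\mathrm{Id}$. So its second moment is at most $\sum_j\lambda_j^2\tau_j^2+O(M^2\ell^3|\lambda|^2/n)$.

All three functions have mean zero under the product laws, and each second moment has the form $\nu(\lambda)^2$. ∎

## Appendix B. Proof of Lemma 3

We need a compactly supported substitute for the Gaussian density. For an integer $b\ge4$, let
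$$h(x)\propto\Big(1-\frac{x^2}{2b+3}\Big)_+^b.\tag{14}$$
Then $\sqrt h\in C^1$ and $\int|h'|^3/h^2<\infty$. Beta integrals show that $h$ has variance $1$ and Fisher information
$$J=\int\frac{h'^2}h=1+\frac3{(b-1)(2b+3)}.$$
Choose $b$ with $\sqrt{J-1}\le\eta/2$. Put $g(z)=\prod_{j\le d}\sqrt{h(z_j)}$, $\tau=\sqrt{nv}$ and $\omega=\theta v$. Note that $1\ll\tau\ll n$.

*Construction.* Let $\mathbb L_n$ be the set of vectors $\sum_yc_y\phi(y)$ with integers $c_y$ summing to $n$. It is a coset of a fixed full-rank lattice $\mathbb L_0\subset\mathbb R^d$. Draw $T$ with
$$\Pr[T=t]=g(t/\tau)^2\big(1+\langle\beta,t/\tau\rangle\big)/\Omega,\qquad t\in\mathbb L_n,$$
where $\Omega$ normalizes and $\beta$ solves the linear system $\mathbb ET=0$. Riemann sums show that this system is nonsingular for large $n$, that $\beta\to0$, that $\Omega\sim\tau^d/\operatorname{covol}(\mathbb L_0)$, and that $\mathbb E|T|^2\sim d\tau^2$.

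Since $|T|=O(\tau)=o(n)$, formula (4) defines a histogram $C$ with positive entries. Draw $Y_1$ from $\pi=(1-\theta)P+\theta C/n$, and let the crowd list $C-e_{Y_1}$ in a fixed order. Then $Y_1\sim P$, because $\mathbb ET=0$.

*Computing $I_Y$ and $I_K$.* By (4) and Taylor expansion, uniformly on the support,
$$D_{\mathrm{KL}}(\pi\Vert P)=(1+o(1))\frac{\theta^2|T|^2}{2n^2},\qquad D_{\mathrm{KL}}(\pi\Vert C/n)=(1+o(1))\frac{(1-\theta)^2|T|^2}{2n^2}.$$
The first two claims follow from (1).

*Computing $I_D=I(Y_1;S)$.* For $x\in\mathbb L_{n-1}$, put $z=x/\tau$ and $z_y=z+\phi(y)/\tau$. Then $\Pr[S=x\mid Y_1=y]=\psi_y^2/\Omega$, where
$$\psi_y=g(z_y)\sqrt{\big(1+\langle\beta,z_y\rangle\big)\big(1+\omega\langle\phi(y),z_y\rangle/\tau\big)}.$$
Only bounded $z$ contribute. Let $H=\nabla g+\omega zg/2$. Uniformly in such $z$,
$$\psi_y=g(z)\sqrt{1+\langle\beta,z\rangle}+\langle\phi(y),H(z)\rangle/\tau+o(1/\tau),$$
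so $\tau^2\operatorname{Var}_P(\psi)=|H(z)|^2+o(1)$. Now
$$I_D=\Omega^{-1}\sum_x\operatorname{Ent}(\psi^2),\qquad\operatorname{Ent}(f)=\mathbb E_P\big[f\log(f/\mathbb E_Pf)\big].$$
Fix $\epsilon>0$. Where $g(z)\ge\epsilon$, Taylor expansion gives $\operatorname{Ent}(\psi^2)=(2+o(1))\operatorname{Var}_P(\psi)$. Elsewhere we use
$$\operatorname{Ent}(\psi^2)\le\frac{\operatorname{Var}_P(\psi^2)}{\mathbb E_P\psi^2}\le\frac{4\operatorname{Var}_P(\psi)}{\min_yp_y}.$$
Since $g\ge0$ is $C^1$ with compact support, $\sup_{g<\epsilon}|H|\to0$ as $\epsilon\to0$. Hence $\tau^2\operatorname{Ent}(\psi^2)=2|H(z)|^2+o(1)$ uniformly, and summing over $x$ gives
$$\tau^2I_D=2\Vert H\Vert_2^2+o(1).$$
Finally, $\Vert\nabla g+zg/2\Vert_2^2=d(J-1)/4$ and $\Vert zg/2\Vert_2^2=d/4$. Therefore $\Vert H\Vert_2\le\frac{\sqrt d}2(1-\omega+\eta/2)$, which proves the third claim. ∎

## Appendix C. Proof of Corollary 2

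Constants here depend only on $\alpha$. Put $x=1+\delta/\Lambda$, so that $1\le x\le2/\Lambda$. Let
$$M_1=\lceil n^{1/\alpha}x\rceil,\qquad M_2=\lceil n^{1/\alpha}x^{-1/(\alpha-1)}\rceil.$$
Both roundings cost at most a constant factor. By Theorem 2, it suffices to show that $\Psi_n(\delta)\asymp\Lambda x^{-\gamma}$.

*Lower bound.* We may assume that $B(s)\le\Lambda x$, since otherwise $(B(s)-\delta)_+\ge\Lambda$. For an integer $M\ge1$, put $w=n\Lambda x/M$. At least half of the symbols in $[M,2M)$ satisfy $s_y^2/(np_y+s_y)\le2w$, and hence $s_y^2\lesssim w^2+wnM^{-\alpha}$. Thus
$$A(s)\gtrsim M^{1-\alpha}\min\big\{1,(w^2+wnM^{-\alpha})^{-1}\big\}.$$
For $M=M_1$, both $w$ and $nM^{-\alpha}$ are at most $1$, so $A(s)\gtrsim\Lambda x^{1-\alpha}$. For $M=M_2$, we have $w\asymp nM^{-\alpha}\asymp x^{\alpha/(\alpha-1)}$, so $A(s)\gtrsim\Lambda x^{-(\alpha+1)/(\alpha-1)}$.

*Upper bound.* For $\alpha<3$, take $M=M_1$ and
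$$s_y=\min\{(M/y)^{\alpha/3},(M/y)^\alpha\}.$$
Then $nB(s)\le\sum_ys_y\lesssim M$ and $A(s)\lesssim M^{1-\alpha}$.

For $\alpha>3$, take $M=M_2$, $w=n\Lambda x/M$ and
$$s_y=w\max\{(M/y)^{\alpha/2},(M/y)^{\alpha/3}\}.$$
Then $\sum_ys_y\lesssim wM^{\alpha/2}\lesssim n$, and
$$nB(s)\le\sum_{y\le M}\frac{s_y^2}{np_y}+\sum_{y>M}s_y\lesssim wM,\qquad A(s)\le\sum_y\frac{p_y}{s_y^2}\lesssim\frac{M^{1-\alpha}}{w^2}.$$

In both cases $\sum_ys_y\lesssim n$, $B(s)\lesssim\Lambda x$ and $A(s)\lesssim\Lambda x^{-\gamma}$. By (7), dividing $s$ by a constant makes $\sum_ys_y\le n$ and $B(s)\le\Lambda x/2$. The term $(B(s)-\delta)_+$ then vanishes for $x\ge2$ and is at most $\Lambda$ for $x<2$. ∎

## Appendix D. Proof of Lemma 4

*Construction.* Set $v_j=1$ for $r<j\le d$, and put $\omega_j=\sqrt{(v_j-1)/n}$. Draw $\xi_1,\dots,\xi_d$ independently from the density (14), chosen with $(J-1)d\le\eta/2$. Let $\zeta_j=\omega_j\xi_j$, so that $|\zeta|=o(1)$ uniformly. Given $\zeta$, draw $X_2,\dots,X_n$ independently from
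$$P(x)\Big(1+\sum_{j\le r}\zeta_jf_j(x)/\rho_j\Big).$$
By (11), their messages are i.i.d. from $Q_\zeta=\bar P\,(1+\langle\zeta,\phi\rangle)$.

*The posterior mean.* Let $u=\mathbb E[\phi(Y_1)\mid\boldsymbol Z]$ and $w=\bar P/Q_\zeta$, and define
$$V=\frac1n\sum_{i\ge2}w(Y_i)\phi(Y_i).$$
Given $\zeta$, the summands are independent, bounded and centered. Thus $\mathbb E[V_j^2\mid\zeta]=(1+o(1))/n$ and $\mathbb E|V|^6=O(n^{-3})$.

Given $\boldsymbol Z$ and $\zeta$, the posterior probability of $K=k$ is proportional to $w(Z_k)$ [1, Theorem 1]. Since $w=1-\langle\zeta,w\phi\rangle$,
$$\mathbb E[\phi(Y_1)\mid\boldsymbol Z,\zeta]=\frac{\sum_{i=1}^nw(Y_i)\phi(Y_i)}{\sum_{i=1}^nw(Y_i)}=V+O(1/n+|V|^2).$$
Hence $u-\mathbb E[V\mid\boldsymbol Z]$ has $L^3$ norm $O(1/n)$, which is $o((nv_j)^{-1/2})$ for every $j$.

The joint density of $\xi$ and the messages has logarithmic derivative $(h'/h)(\xi_j)+n\omega_jV_j$ in $\xi_j$. Integrating over $\xi_j$ shows that this quantity has conditional mean zero given $\boldsymbol Z$. As $n\omega_j^2=v_j-1$, it follows that
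$$v_j\,\mathbb E[V_j\mid\boldsymbol Z]=\mathbb E\big[V_j-\omega_j(h'/h)(\xi_j)\bigm|\boldsymbol Z\big].$$
The two terms inside the last expectation are uncorrelated, with second moments $(1+o(1))/n$ and $J(v_j-1)/n$. Their $L^3$ norms are $O(\sqrt{v_j/n})$. Jensen's inequality gives
$$\mathbb Eu_j^2\le\frac{J+o(1)}{nv_j},\qquad\mathbb E|u_j|^3=O\big((nv_j)^{-3/2}\big).$$

*The input and message leakages.* The posterior of $Y_1$ is $\bar P\,(1+\langle u,\phi\rangle)$. Since $X_1\to Y_1\to\boldsymbol Z$ is a Markov chain, (11) shows that the posterior of $X_1$ is $P\,(1+\sum_{j\le r}\rho_ju_jf_j)$. Using $(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $x\ge-1$, we get
$$2nI_X\le(J+o(1))\sum_{j\le r}\frac{\rho_j^2}{v_j},\qquad 2nI_Y\le(J+o(1))\sum_{j\le d}\frac1{v_j}.\tag{15}$$
This proves the first claim.

*The position leakage.* Uniformly for $q$ bounded away from zero,
$$\mathbb E\log\big(1+\mathrm{Bin}(n-1,q)\big)=\log(nq)+\frac{1-q}{2nq}+O(n^{-3/2}).$$
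To see this, write the argument of the logarithm as $nq(1+\Delta)$. Both $\mathbb E\Delta$ and $\mathbb E\Delta^2$ equal $\frac{1-q}{nq}+O(n^{-2})$, and $\mathbb E|\Delta|^3=O(n^{-3/2})$. The event $\Delta<-\frac12$ has exponentially small probability, and $|\log(1+\Delta)|\le\log n$ on it.

Applying this with $q=Q_\zeta(y)$ in (2) gives
$$2n(I_K-I_Y)=2n\,\mathbb E\,D_{\mathrm{KL}}(\bar P\Vert Q_\zeta)-d+o(1)=(1+o(1))\sum_{j\le d}(v_j-1)-d+o(1).$$
Adding the second bound in (15), and using $v+1/v-2=(v-1)^2/v$, we obtain
$$2nI_K\le(1+o(1))\sum_{j\le r}\frac{(v_j-1)^2}{v_j}+(J-1)d+o(1).$$
This proves the second claim. ∎
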